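# GLOBAL ACCELERATION OF A GENERAL NEWTON METHOD WITH VERY FEW JACOBIANS FOR CONVEX GRADIENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the gradient of a convex function $f$ with $M$-Lipschitz Hessian, and let a zero of $F$ lie within distance $R$ of the starting point, with $M$ and $R$ known. We define a general Newton method which evaluates the Jacobian, and performs inner Schulz iterations, only rarely. With $N$ values of $F$ and only $O(\log\log N)$ Jacobians, its error in $f$ is $O(MR^3(\log\log N)^3/N^3)$. With $K$ Jacobians, where $K$ lies between a constant multiple of $\log\log N$ and $N$, the error is of order $MR^3/(N^3\sqrt K)$ up to a power of $\log\log(4N/K)$. For deterministic methods in large dimension we prove that the order $MR^3/(N^3\sqrt K)$ cannot be improved, and that order $\log\log N$ Jacobians are necessary for the rate $N^{-3}$, even up to powers of $\log N$.

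*2020 Mathematics Subject Classification.* 65H10, 90C25, 65Y20.

*Key words and phrases.* nonlinear system, general Newton method, inner iterations, lazy Hessian, global rate of convergence.

## 1 Introduction

We study the system
$$F(x)=0,\qquad F=\nabla f, \tag{1}$$
under the following basic assumptions. The function $f:\mathbb R^n\to\mathbb R$ is convex and twice differentiable, $\|F'(x)-F'(y)\|\le M\|x-y\|$ for all $x,y$, and (1) has a solution $x^*$ with $\|x^0-x^*\|\le R$. The numbers $M,R>0$ are known. Norms are Euclidean and spectral, and $f^*=f(x^*)$. The Jacobian may be singular.

The general Newton method avoids linear systems. It approximates the inverse of a matrix $A$ by the Schulz iteration [21]
$$X^{(p+1)}=X^{(p)}\,[\,2I-AX^{(p)}\,],\qquad p=0,1,2,\ldots \tag{2}$$
Lužanin and Rapajić [15] proposed to fix the number of these inner iterations in advance.

**Algorithm 1: General Newton method with prescribed inner iterations** [15]

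Let $x^0$ and nonnegative integers $n_k$ be given. For $k=0,1,2,\ldots$

Step 1: for $A=F'(x^k)$, take $X^{(0)}$ with $\|I-AX^{(0)}\|<1$ and obtain $H_k=X^{(n_k)}$ from (2).

Step 2: put $x^{k+1}=x^k-H_kF(x^k)$.

They showed how $\{n_k\}$ governs the local rate at a regular zero. Their last experiment suggests that a matrix inherited from the preceding step remains useful, as it does in the methods of Ulm [23] and Hald [10]. We ask the corresponding global question. If only $K$ out of $N$ steps may evaluate a Jacobian and perform inner iterations, how small can the error be made?

The case $K=N$ is understood. Nesterov's accelerated cubic Newton method [19] has error $f(x)-f^*=O(MR^3/N^3)$, and Doikov [8] recently obtained this rate with one linear system per step. The optimal rate is $N^{-7/2}$. The upper bound is due to Monteiro and Svaiter [16], with a logarithmic factor removed in [4, 13]. The lower bound is due to Arjevani, Shamir and Shiff [2].

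The reuse of a Jacobian for $m$ steps goes back to Shamanskii [22]. Its global theory was started by Doikov, Chayti and Jaggi [9]. The closest result known to us is that of Chen, Liu, Luo and Zhang [6], who reach error $\varepsilon$ in $O(m+m^{13/21}\varepsilon^{-2/7})$ steps, up to logarithms. For error $N^{-3}$ after $N$ steps, their bound requires about $N^{10/13}$ Jacobians. Methods for Hessians with error $\delta$ [1, 7] have an error term $\delta R^2/N^2$, which gives only $N^{-2}$ for a frozen Jacobian with $\delta=MR$. The accelerated quasi-Newton method of [11] improves on $N^{-2}$ only when $N$ exceeds the dimension.

Let $E(N,K)$ be the least error that a deterministic method can guarantee, in all dimensions, with $N$ values of $F$ and $K$ Jacobians. The precise definition is in Section 4. Put
$$\ell(t)=\log_2\log_2(4t),\qquad t\ge1 .$$
We prove that there are absolute constants $c_0,c_1$ such that
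$$10^{-5}\,\frac{MR^3}{N^3\sqrt K}\ \le\ E(N,K)\ \le\ c_1\,\ell(N/K)^{7/2}\,\frac{MR^3}{N^3\sqrt K}\qquad\text{if}\quad c_0\,\ell(N/K)\le K\le N. \tag{3}$$
Thus $O(\log\log N)$ Jacobians give the rate of the accelerated cubic Newton method, up to a power of $\log\log N$. We also prove that this number of Jacobians is of the smallest possible order. For one Jacobian per $m$ values of $F$ on average, (3) replaces the exponent $13/21$ by $1/7$, which is optimal among dimension-free deterministic bounds.

The upper bound rests on a consequence of convexity. Inside a segment on which $f$ is nearly affine, the Jacobian is controlled by the Jacobian at an endpoint, however long the segment is (Lemma 3). We replace $f$ by a weighted sum of its dilations about one point. For this sum a single Jacobian is a good preconditioner along the whole trajectory.

## 2 The general Newton method and its modification

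Let $\alpha_{-1}=0$, and let $\alpha_k>0$ be defined by $\alpha_k^2-\alpha_k=\alpha_{k-1}^2$. Then $\alpha_0=1$ and $(k+2)/2\le\alpha_k\le k+1$ for $k\ge0$.

Two numbers $\lambda,\Lambda>0$ are fixed during a run. Whenever a Jacobian is evaluated, we perform
$$\bar p=\lceil\log_2(1+\Lambda/\lambda)\rceil+2 \tag{4}$$
inner iterations. For $a\in\mathbb R^n$ and $\nu\ge\lambda$, let $H(a,\nu)$ be the matrix $X^{(\bar p)}$ obtained from (2) with
$$A=F'(a)+\nu I,\qquad X^{(0)}=(\Lambda+\nu)^{-1}I .$$
For a centre $y$ and $\mu\ge\lambda$, put
$$\varphi_\mu(x)=f(x)+\frac\mu2\|x-y\|^2,$$
and denote its minimizer by $x_\mu$. The Hessian of $\varphi_\mu$ is again $M$-Lipschitz.

The first algorithm uses one Jacobian. It is meant for a point $a$ whose error in $\varphi_\mu$ is at most $\Delta$ and whose distance from $x_\mu$ is at most $\rho$. It reduces the error bound to $\theta\Delta$.

**Algorithm 2: Frozen stage** $\mathrm{FS}(\mu,a,\Delta,\rho,\theta)$

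Let $\Delta,\rho>0$ and $0<\theta\le1$ be given. Put
$$r=(\Delta/M)^{1/3},\qquad T=\lceil 62\,\theta^{-7/6}(1+\rho/r)\rceil,\qquad w_j=2^{-2^{j-1}},\qquad t_j=1-\theta2^{-j}.$$
Let $J\ge1$ be the least integer with $w_J\le1/T$, and define
$$h(u)=\sum_{j=1}^Jw_j\,\varphi_\mu(a+t_ju). \tag{5}$$

Step 1: compute $H=H(a,\ \mu+36\,\theta^{-1/3}Mr)$ and put $u^0=v^0=0$.

Step 2: for $k=0,\ldots,T-1$ put
$$u^{k+1}=v^k-\frac\theta6H\,\nabla h(v^k),\qquad v^{k+1}=u^{k+1}+\frac{\alpha_k-1}{\alpha_{k+1}}(u^{k+1}-u^k).$$

Step 3: return $a+\bar t\,u^T$, where $\bar t=\sum_{j\le J}w_jt_j\big/\sum_{j\le J}w_j$.

Step 2 is Nesterov's accelerated iteration [18, 3] for $h$ with a fixed matrix $H$. It needs $JT$ values of $F$ and no inner iterations.

The next algorithm solves the regularized system $F(x)+\lambda(x-y)=0$, given a guess $s$ for the distance from $y$ to its solution. The accuracies follow a doubly exponential grid, a device familiar from batched decision problems [20].

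**Algorithm 3: Regularized system** $\mathrm{RS}(y,s)$

Let $y$ and $s$ with $\kappa=Ms/\lambda\ge1$ be given. Put $q_i=2^{(9/8)^i}$, and let $i_*$ be the least index with $q_{i_*}\ge256\kappa$.

Step 1: put $x=y-H(y,\lambda+Ms)F(y)$.

Step 2: for $i=i_*-1,\ldots,0$ replace $x$ by
$$\mathrm{FS}\big(q_i\lambda,\ x,\ 3q_{i+1}\lambda s^2,\ 3s,\ q_i/(6q_{i+1})\big).$$

Step 3: for $i=0,\ldots,i_*-1$ replace $x$ by
$$\mathrm{FS}\big(\lambda,\ x,\ 4\lambda s^2/q_i,\ s\sqrt{8/q_i},\ q_i/q_{i+1}\big).$$

Step 4: with $\rho=s\sqrt{8/q_{i_*}}$, return $x-H(x,\lambda+M\rho)\nabla\varphi_\lambda(x)$.

All these operations are defined, and their number is prescribed, even if the guess $s$ is wrong.

The outer iteration is the accelerated proximal scheme of [16]. The regularization is fixed in advance, as in [13]. As in [5], the gain comes from the small radius of the subproblems.

**Algorithm 4: Accelerated general Newton method (AGN)**

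Let $x^0$, an integer $Q\ge1$ and a real $m\ge1$ be given. Let $L\ge\|F'(x^0)\|$, for instance the Frobenius norm of the first Jacobian. Put
$$\bar s=RQ^{-3/2},\qquad \lambda=M\bar s/m^3,\qquad \Lambda=L+30MR,\qquad z^0=x^0 .$$
For $k=0,\ldots,Q-1$

Step 1: put $y^k=(1-\alpha_k^{-1})x^k+\alpha_k^{-1}z^k$.

Step 2: compute $x=\mathrm{RS}(y^k,s)$ for $s=\bar s,2\bar s,4\bar s,\ldots$ until
$$\|F(x)+\lambda(x-y^k)\|\le\frac\lambda2\max\{\|x-y^k\|,\bar s\}. \tag{6}$$

Step 3: put $x^{k+1}=x$ and $z^{k+1}=z^k-(\alpha_k/\lambda)F(x^{k+1})$.

## 3 Global convergence

The basic assumptions hold throughout, and all constants in $O(\cdot)$ are absolute. We write $A\preceq B$ if $B-A$ is positive semidefinite. For an increment $d$, the remainder of the quadratic Taylor polynomial of $\varphi_\mu$ is at most $M\|d\|^3/6$. The remainder of the linear Taylor polynomial of $\nabla\varphi_\mu$ is at most $M\|d\|^2/2$.

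We begin with the inner iteration and with Steps 1 and 4 of Algorithm 3.

**Lemma 1** *Let $\|F'(a)\|\le\Lambda$, $\nu\ge\lambda$, $A=F'(a)+\nu I$ and $H=H(a,\nu)$. Then $H=A^{-1}(I-C)$, where $C$ is symmetric, commutes with $A$, and*
$$0\preceq C\preceq e^{-4}I,\qquad\|AC\|\le e^{-4}\nu .$$
*In particular, $A\preceq H^{-1}\preceq2A$.*

**Proof.** Each step of (2) squares $I-AX^{(p)}$, so $C=(I-A/(\Lambda+\nu))^{2^{\bar p}}$. By (4), $2^{\bar p}\ge4(\Lambda+\nu)/\nu$. An eigenvalue $\sigma\in[\nu,\Lambda+\nu]$ of $A$ therefore gives an eigenvalue of $C$ in $[0,e^{-4\sigma/\nu}]$. Finally, $\sigma e^{-4\sigma/\nu}\le\nu e^{-4}$ for $\sigma\ge\nu$. $\square$

**Lemma 2** *Let $\|F'(a)\|\le\Lambda$, $\|a-x_\lambda\|\le\rho$ and $\lambda\le8M\rho$. Then $a^+=a-H(a,\lambda+M\rho)\nabla\varphi_\lambda(a)$ satisfies*
$$\|a^+-a\|\le\tfrac32\rho,\qquad\|\nabla\varphi_\lambda(a^+)\|\le4M\rho^2,\qquad\varphi_\lambda(a^+)-\varphi_\lambda(x_\lambda)\le10M\rho^3 .$$

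**Proof.** Put $P=\nabla^2\varphi_\lambda(a)$, $A=P+M\rho I$ and $d=-A^{-1}\nabla\varphi_\lambda(a)$. We have $-\nabla\varphi_\lambda(a)=P(x_\lambda-a)+\xi$ with $\|\xi\|\le M\rho^2/2$. Hence $\|d\|\le\frac32\rho$. By Lemma 1, $a^+-a=(I-C)d$ obeys the same bound, and $\|AC\|\le9e^{-4}M\rho\le M\rho/2$. Moreover,
$$\nabla\varphi_\lambda(a)+P(a^+-a)=-ACd-M\rho\,(a^+-a).$$
Adding the Taylor remainder gives $\|\nabla\varphi_\lambda(a^+)\|\le(\frac34+\frac32+\frac98)M\rho^2\le4M\rho^2$. The last assertion follows from convexity and $\|a^+-x_\lambda\|\le\frac52\rho$. $\square$

The next inequality contains no distance between the points involved. Its proof compares second differences, as in the regularity theory of convex envelopes [12].

**Lemma 3** *Let $\varphi$ be convex with $M$-Lipschitz Hessian. Let $0<\tau\le1$ and $x=\tau a+(1-\tau)b$, and let $G>0$ satisfy $\tau\varphi(a)+(1-\tau)\varphi(b)-\varphi(x)\le G$. Then*
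$$\nabla^2\varphi(x)\preceq\frac1\tau\nabla^2\varphi(a)+\frac83\,\tau^{-4/3}(M^2G)^{1/3}I .$$

**Proof.** Let $v$ be a unit vector and $t>0$. By convexity,
$$\varphi(x\pm\tau tv)\le\tau\varphi(a\pm tv)+(1-\tau)\varphi(b).$$
Average over the two signs and expand at $x$ and at $a$. The linear terms cancel, and we obtain
$$\frac{\tau^2t^2}2\langle\nabla^2\varphi(x)v,v\rangle\le\frac{\tau t^2}2\langle\nabla^2\varphi(a)v,v\rangle+G+\frac{(\tau+\tau^3)Mt^3}6 .$$
Take $t=(G/(\tau M))^{1/3}$. The last two terms then add up to at most $\frac43\tau Mt^3$. Divide by $\tau^2t^2/2$. $\square$

In (5), the Hessian of each term except the last is controlled by the value of the next term. The cube root in Lemma 3 allows the weights to be squared from one term to the next, so only $O(\ell(T))$ terms are needed.

**Lemma 4** *Let $\|F'(a)\|\le\Lambda$, $\varphi_\mu(a)-\varphi_\mu(x_\mu)\le\Delta$ and $\|a-x_\mu\|\le\rho$. Then the point $x$ returned by Algorithm 2 satisfies*
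$$\varphi_\mu(x)-\varphi_\mu(x_\mu)\le\theta\Delta .$$

**Proof.** Write $\varphi=\varphi_\mu$ and subtract a constant so that $\min\varphi=0$. Then $h$ is convex and nonnegative. Since $W=\sum_{j\le J}w_j\in[\frac12,1]$, we have $h(0)\le\Delta=Mr^3$. Put
$$P=\nabla^2\varphi(a),\qquad A=P+36\,\theta^{-1/3}Mr\,I,\qquad B=\frac6\theta H^{-1},$$
and write $\|u\|_B^2=\langle Bu,u\rangle$ and $\|g\|_*^2=\langle B^{-1}g,g\rangle$. By Lemma 1, $\frac6\theta A\preceq B\preceq\frac{12}\theta A$. In particular $B\succeq216Mr\,I$, so
$$\|d\|_B^2\le4\Delta\quad\text{implies}\quad\|d\|\le r/7. \tag{7}$$

*(a) We show that $\nabla^2h\preceq B$ on the set*
$$S=\{u:\ h(u)\le3\Delta,\ \|u\|\le Tr\}.$$
Let $u\in S$ and $j<J$. Apply Lemma 3 with
$$x=a+t_ju,\qquad b=a+t_{j+1}u,\qquad\tau=1-t_j/t_{j+1}\ge\theta2^{-j-1}.$$
Since $\varphi\ge0$, we have $\varphi(b)\le h(u)/w_{j+1}\le3\Delta/w_j^2$, and we may take $G=3\Delta/w_j^2$. This gives
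$$w_j\nabla^2\varphi(a+t_ju)\preceq\frac{2^{j+1}w_j}\theta P+\frac83\,3^{1/3}\,2^{4(j+1)/3}w_j^{1/3}\,\theta^{-4/3}Mr\,I .$$
For the last term, the Lipschitz condition and $w_JT\le1$ give
$$w_J\nabla^2\varphi(a+t_Ju)\preceq w_JP+Mr\,I .$$
Direct summation shows that $\sum_{j\ge1}2^{j+1}w_j<6$ and $\sum_{j\ge1}2^{4(j+1)/3}w_j^{1/3}<54$. Also $\frac83\cdot3^{1/3}\cdot54<208$ and $t_j\le1$. Therefore
$$\nabla^2h(u)\preceq\frac6\theta P+209\,\theta^{-4/3}Mr\,I\preceq\frac6\theta A\preceq B .$$

*(b) Let $h(v)\le2\Delta$, $\|v\|\le Tr/7$ and $g=\nabla h(v)$. We show that*
$$0\le h(v-B^{-1}g)\le h(v)-\tfrac12\|g\|_*^2. \tag{8}$$
As long as the path $v-tB^{-1}g$, $0\le t\le1$, has stayed in $S$, part (a) gives
$$0\le h(v-tB^{-1}g)\le h(v)-\tfrac t2\|g\|_*^2 .$$
On this part of the path we thus have $h\le2\Delta$ and $\|tB^{-1}g\|_B^2\le t\|g\|_*^2\le4\Delta$. By (7), the norm of the point is at most $(T+1)r/7<Tr$. Both inequalities defining $S$ remain strict, so the path cannot leave $S$. This proves (8).

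*(c) The iterates stay in $S$.* Put $u^{-1}=0$ and
$$\mathcal E_k=h(u^k)+\tfrac12\|u^k-u^{k-1}\|_B^2 .$$
Then $\mathcal E_0\le\Delta$. Suppose that $k<T$ and $\mathcal E_i\le\Delta$ for all $i\le k$. The momentum coefficients lie in $[0,1]$. Hence, by (7), all points of the segment $[u^k,v^k]$ have norm at most $(k+1)r/7\le Tr/7$.

By (8), $\|\nabla h(u^k)\|_*^2\le2h(u^k)$. Let $u^k+d$ move along the segment. As long as it has stayed in $S$,
$$h(u^k+d)\le h(u^k)+\|\nabla h(u^k)\|_*\|d\|_B+\tfrac12\|d\|_B^2\le2h(u^k)+\|d\|_B^2\le2\Delta .$$
So the segment cannot leave $S$, and (8) applies at $v^k$. Together with convexity, it gives for every $u$
$$h(u^{k+1})\le h(u)+\tfrac12\|v^k-u\|_B^2-\tfrac12\|u^{k+1}-u\|_B^2. \tag{9}$$
The choice $u=u^k$ yields $\mathcal E_{k+1}\le\mathcal E_k$. By induction, (9) holds for all $k<T$. A continuity argument of this kind is also used under generalized smoothness in [14].

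*(d) The rate.* We follow the usual argument [3]. Put
$$u^*=x_\mu-a,\qquad\delta_k=h(u^k)-h(u^*),\qquad\zeta^k=\alpha_kv^k-(\alpha_k-1)u^k .$$
Then $\zeta^0=0$ and $\zeta^{k+1}=\alpha_ku^{k+1}-(\alpha_k-1)u^k$. Take $u=(1-\alpha_k^{-1})u^k+\alpha_k^{-1}u^*$ in (9) and use convexity:
$$\alpha_k^2\delta_{k+1}+\tfrac12\|\zeta^{k+1}-u^*\|_B^2\le\alpha_{k-1}^2\delta_k+\tfrac12\|\zeta^k-u^*\|_B^2 .$$
This holds whatever the signs of the $\delta_k$. Summation gives $\delta_T\le2\|u^*\|_B^2/T^2$.

It remains to estimate $\|u^*\|_B$, and we may assume $u^*\ne0$. Put $\psi(t)=\varphi(a+tu^*/\|u^*\|)$ and $t_*=\min\{r,\|u^*\|\}$. Since $\psi'(t_*)\le0$,
$$\frac{\psi''(0)t_*^2}2-\frac{Mt_*^3}3\le\int_0^{t_*}t\,\psi''(t)\,dt=t_*\psi'(t_*)-\psi(t_*)+\psi(0)\le\Delta .$$
Hence $\psi''(0)t_*^2\le\frac83\Delta$, and so $\langle Pu^*,u^*\rangle\le\frac83\Delta(1+\rho/r)^2$. It follows that
$$\|u^*\|_B^2\le\frac{12}\theta\langle Au^*,u^*\rangle\le468\,\theta^{-4/3}\Delta(1+\rho/r)^2 .$$
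By the choice of $T$, $\delta_T\le\theta\Delta/4$.

Finally, convexity gives $\varphi(a+t_ju^*)\le(1-t_j)\Delta\le\theta\Delta/2$, so $h(u^*)\le W\theta\Delta/2$. By Jensen's inequality,
$$\varphi(a+\bar t\,u^T)\le\frac{h(u^T)}W\le\frac{\theta\Delta}2+\frac{\theta\Delta}{4W}\le\theta\Delta .\qquad\square$$

**Theorem 1** *Algorithm 3 uses $O(\kappa^{1/3}\ell(\kappa))$ values of $F$ and $O(\ell(\kappa))$ Jacobians. If $\|x_\lambda-y\|\le s$, and $\|F'(a)\|\le\Lambda$ whenever $\|a-y\|\le3s$, then its output satisfies*
$$\|F(x)+\lambda(x-y)\|\le\lambda s/8 .$$

**Proof.** We first count the evaluations. There are $2i_*+2=O(\ell(\kappa))$ Jacobians. For $i<i_*$ we have $q_i<256\kappa$. In both frozen stages with index $i$,
$$\theta^{-1}\le6q_i^{1/8},\qquad1+\rho/r=1+(M\rho^3/\Delta)^{1/3}=O(\kappa^{1/3}q_i^{-1/6}).$$
Thus $T=O(\kappa^{1/3}q_i^{-1/48})$ and $J=O(\ell(\kappa))$. The series $\sum_iq_i^{-1/48}$ converges, which proves the first assertion.

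Now let the hypotheses hold. Adding the inequalities $\varphi_\mu(x_\mu)\le\varphi_\mu(x_\lambda)$ and $\varphi_\lambda(x_\lambda)\le\varphi_\lambda(x_\mu)$ shows that $\|x_\mu-y\|\le s$ for $\mu\ge\lambda$. Consider the statement
$$\|x-y\|\le2s,\qquad\varphi_\lambda(x)-\varphi_\lambda(x_\lambda)\le q_i\lambda s^2. \tag{10}$$
By Lemma 2, it holds with $i=i_*$ after Step 1.

Suppose that it holds with index $i+1$, and put $\mu=q_i\lambda$. Then $\|x-x_\mu\|\le3s$. Since $\varphi_\mu\ge\varphi_\lambda$,
$$\varphi_\mu(x)-\varphi_\mu(x_\mu)\le q_{i+1}\lambda s^2+2\mu s^2\le3q_{i+1}\lambda s^2 .$$
By Lemma 4, the next point $x'$ satisfies $\varphi_\mu(x')-\varphi_\mu(x_\mu)\le\mu s^2/2$. Strong convexity gives $\|x'-x_\mu\|\le s$, so $\|x'-y\|\le2s$. Also
$$\varphi_\lambda(x')\le\varphi_\mu(x')\le\varphi_\mu(x_\lambda)+\mu s^2/2\le\varphi_\lambda(x_\lambda)+\mu s^2 .$$
This is (10) with index $i$.

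After Step 2 the error in $\varphi_\lambda$ is therefore at most $2\lambda s^2=4\lambda s^2/q_0$. An error of at most $4\lambda s^2/q_i$ implies $\|x-x_\lambda\|\le s\sqrt{8/q_i}\le2s$, and hence $\|x-y\|\le3s$. Lemma 4 applies inductively in Step 3. At its end, $\|x-x_\lambda\|\le\rho=s\sqrt{8/q_{i_*}}$.

Since $q_{i_*}<(256\kappa)^{9/8}$, we have $M\rho\ge\lambda\kappa^{7/16}/8\ge\lambda/8$. By Lemma 2, the final residual is at most $4M\rho^2=32\kappa\lambda s/q_{i_*}\le\lambda s/8$. $\square$

Theorem 1 already bounds the residual of (1).

**Corollary 1** *Let $0<\varepsilon\le MR^2$, $\kappa=2MR^2/\varepsilon$ and $L\ge\|F'(x^0)\|$. A point with $\|F(x)\|\le\varepsilon$ is found with $O(\kappa^{1/3}\ell(\kappa))$ values of $F$, $O(\ell(\kappa))$ Jacobians and $O(\ell(\kappa)\log(\kappa+LR/\varepsilon))$ inner iterations in total.*

**Proof.** Run $\mathrm{RS}(x^0,R)$ with $\lambda=\varepsilon/(2R)$ and $\Lambda=L+3MR$. From $\varphi_\lambda(x_\lambda)\le\varphi_\lambda(x^*)$ we get $\|x_\lambda-x^0\|\le R$, so Theorem 1 applies. By strong convexity, $\|x-x_\lambda\|\le R/8$. Hence $\|F(x)\|\le\lambda R/8+9\lambda R/8\le\varepsilon$. $\square$

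The following theorem is the main upper bound.

**Theorem 2** *There is an absolute constant $c_0\ge1$ such that Algorithm 4 uses at most $c_0Qm\,\ell(m)$ values of $F$ and at most $c_0Q\,\ell(m)$ Jacobians, and*
$$f(x^Q)-f^*\le\frac{3MR^3}{m^3Q^{7/2}} .$$
*Each Jacobian is followed by $\bar p=O\big(\log(2mQ)+\log(1+L/(MR))\big)$ inner iterations. The remaining work is $O(n^2)$ operations per value of $F$.*

**Proof.** Put $d^k=x^{k+1}-y^k$, $g^k=F(x^{k+1})$ and
$$\Psi_k=\frac{2\alpha_{k-1}^2}\lambda\,(f(x^k)-f^*)+\|z^k-x^*\|^2 .$$
Convexity and the identity $\alpha_k^2y^k=\alpha_{k-1}^2x^k+\alpha_kz^k$ give
$$\alpha_k^2(f(x^{k+1})-f^*)-\alpha_{k-1}^2(f(x^k)-f^*)\le\alpha_k^2\langle g^k,d^k\rangle+\alpha_k\langle g^k,z^k-x^*\rangle .$$
Therefore, by (6), every completed step satisfies
$$\Psi_{k+1}-\Psi_k\le\alpha_k^2\big(\|g^k/\lambda+d^k\|^2-\|d^k\|^2\big)\le\alpha_k^2\big(\tfrac14\bar s^2-\tfrac34\|d^k\|^2\big).$$
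We have $\Psi_0\le R^2$ and $\sum_{k<Q}\alpha_k^2\le Q^3$. So after $k\le Q$ completed steps,
$$\Psi_k\le\tfrac54R^2,\qquad\sum_{i<k}(i+2)^2\|d^i\|^2\le7R^2. \tag{11}$$

We show that step $k$ is completed whenever $k<Q$ and the earlier steps are. For $i\le k$, (11) gives $\|z^i-x^*\|\le1.2R$. By the Cauchy–Schwarz inequality, it also gives $\sum_{i<k}\|d^i\|\le2.2R$. Since $y^i\in[x^i,z^i]$ and $x^{i+1}=y^i+d^i$, it follows that $\|y^k-x^*\|\le4R$.

Take $y=y^k$ as the centre, and put $\sigma=\|x_\lambda-y^k\|$. Then $\sigma\le\|x^*-y^k\|\le4R$. Let $s^\circ$ be the first of the numbers $2^i\bar s$, $i\ge0$, which is at least $\sigma$. Then $s^\circ\le\max\{\bar s,2\sigma\}\le8R$. The ball of radius $3s^\circ$ about $y^k$ lies within distance $29R$ of $x^0$, so $\|F'\|\le\Lambda$ on it.

By Theorem 1, the trial $s^\circ$, if it is reached, returns a point $x$ with $\|\nabla\varphi_\lambda(x)\|\le\lambda s^\circ/8$. If $s^\circ=\bar s$, then (6) holds. Otherwise $\sigma>s^\circ/2$ and $\|x-y^k\|\ge\sigma-s^\circ/8\ge3s^\circ/8$, so (6) holds again. Thus all steps are completed, and (11) gives
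$$f(x^Q)-f^*\le\frac{5\lambda R^2}{8\alpha_{Q-1}^2}\le\frac{5\lambda R^2}{2Q^2}\le\frac{3MR^3}{m^3Q^{7/2}} .$$

It remains to count the evaluations. Let $s_k\le s^\circ$ be the accepted radius. By (6) and strong convexity, $\sigma\le\frac32\max\{\|d^k\|,\bar s\}$. Hence $s_k\le3\max\{\|d^k\|,\bar s\}$.

The trial $2^i\bar s$ has $\kappa=2^im^3$. Since $\ell(tt')\le\ell(t)+\ell(t')$, we have $\ell(\kappa)=O(2^{i/6}\ell(m))$. By Theorem 1, this trial costs $O(2^{i/2}m\,\ell(m))$ values of $F$ and $O(2^{i/2}\ell(m))$ Jacobians. The sum of $2^{i/2}$ over the trials of step $k$ is $O\big(1+(\|d^k\|/\bar s)^{1/2}\big)$. Finally, Hölder's inequality and (11) give
$$\sum_{k<Q}\|d^k\|^{1/2}\le(7R^2)^{1/4}\Big(\sum_{k<Q}(k+2)^{-2/3}\Big)^{3/4}=O(R^{1/2}Q^{1/4})=O(Q\,\bar s^{1/2}).$$
This proves both counts. The estimate of $\bar p$ follows from (4). $\square$

**Corollary 2** *Let $c_0\,\ell(N/K)\le K\le N$. With at most $N$ values of $F$ and $K$ Jacobians, Algorithm 4 attains the upper bound in (3), with $c_1=3(2c_0)^{7/2}$.*

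**Proof.** Take $m=N/K$ and $Q=\lfloor K/(c_0\ell(m))\rfloor\ge K/(2c_0\ell(m))$. $\square$

## 4 Worst-case problems

In this section we give two families of problems which bound the performance of every deterministic method. A method knows $n$, $M$, $R$ and $x^0$, and may make two kinds of queries.

- A *cheap query* $(x,v)$ returns $f(x)$, $F(x)$ and $F'(x)v$.
- A *full query* $x$ returns $f(x)$, $F(x)$, and the whole Jacobian at $x$ and at all earlier query points.

All other computation is free. We define $E(N,K)$ as the infimum, over deterministic methods with at most $N$ cheap and $K$ full queries, of the supremum of the final error $f(x)-f^*$. The supremum is over all $n$ and all $f$ satisfying the basic assumptions.

This model covers every general Newton method which forms new approximate inverses in only $K$ of its steps, with any number of inner iterations. In the other steps the method may even multiply vectors by the current Jacobian. We may assume $x^0=0$.

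We use the resisting oracle of Nemirovsky and Yudin [17] and a chain function of the type used in [2]. The new feature is that the links are grouped into blocks under one Euclidean norm.

Let $\gamma_1,\ldots,\gamma_T>0$ satisfy $\gamma_{i+1}\le2\gamma_i$. Split $\{1,\ldots,T\}$ into consecutive blocks $I_1,I_2,\ldots$. Let $b(i)$ be the number of the block containing $i$, and let $e_b$ be the last index of $I_b$. Put $b(0)=e_0=0$. Define a matrix $D$ by
$$(Dz)_i=z_i-\frac{\gamma_{i+1}}{\gamma_i}z_{i+1}\quad(i<T),\qquad(Dz)_T=z_T,$$
and put
$$g(z)=\frac13\sum_b\|(Dz)_{I_b}\|^3-\gamma_1z_1,\qquad\rho_b=\|\gamma_{I_b}\|^{1/2},\qquad z_i^*=\frac1{\gamma_i}\sum_{l\ge i}\frac{\gamma_l^2}{\rho_{b(l)}} .$$

To a sequence of queries we attach a counter $j$, initially $0$. A cheap query replaces $j$ by $j+1$. A full query replaces $j$ by $e_{b(j)}+1$.

**Lemma 5** *Suppose that the counter never exceeds $e_\beta$ in any sequence of at most $N$ cheap and $K$ full queries. Then*
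$$E(N,K)\ge\frac{MR^3}{81\,\|z^*\|^3}\sum_{b>\beta}\rho_b^3 .$$
*The bound holds in every dimension $n\ge T+2N+K+1$.*

**Proof.** With $d=Dz$, the sum $\sum_i\gamma_id_i$ telescopes to $\gamma_1z_1$. Hence
$$g(z)=\sum_b\Big(\tfrac13\|d_{I_b}\|^3-\langle\gamma_{I_b},d_{I_b}\rangle\Big).$$
The term with index $b$ has minimum $-\frac23\rho_b^3$, attained at $d_{I_b}=\gamma_{I_b}/\rho_b$. Solving $Dz=d$ shows that $z^*$ minimizes $g$. If $z_i=0$ for all $i>e_\beta$, then $d_{I_b}=0$ for $b>\beta$, and
$$g(z)-g(z^*)\ge\frac23\sum_{b>\beta}\rho_b^3. \tag{12}$$

The Hessian of $\frac13\|d\|^3$ equals $\|d\|I+dd^\top/\|d\|$ for $d\ne0$ and vanishes at $d=0$. It is $2$-Lipschitz [19]. Since $\|D\|\le3$, the Hessian of $g$ is $54$-Lipschitz. Put $Z=\|z^*\|$. For any $n\times T$ matrix $U$ with orthonormal columns, the function
$$f(x)=\frac{MR^3}{54Z^3}\;g\Big(\frac ZR\,U^\top x\Big)$$
therefore satisfies the basic assumptions, with $x^*=(R/Z)Uz^*$.

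Suppose that $z,v\in\mathbb R^T$ vanish in all coordinates $i>j$. Then so do $Dz$ and $Dv$. By the formula for the Hessian, $\nabla g(z)$ and $\nabla^2g(z)v$ vanish in the coordinates $i>j+1$. The matrix $\nabla^2g(z)$ vanishes outside its first $e_{b(j)}+1$ rows and columns.

We choose the columns of $U$ while the method runs, so that exactly $j$ columns are fixed when the counter equals $j$. On receiving a query, we advance the counter. We take the new columns orthogonal to each other, to the old columns, and to all vectors submitted so far, including those of the current query. The same rule applies to all later columns. By the preceding paragraph, each answer then depends only on the columns already fixed.

At the end, we choose the remaining columns orthogonal to the output as well. The dimension permits all these choices. All answers agree with the resulting $f$, and (12) applies to the output. $\square$

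**Problem 1.** Let $m=\lceil N/K\rceil$. Take $3K$ blocks of length $m$, and put $\gamma_i=1$ for all $i$.

**Problem 2.** Put
$$r_b=N^{-1+3^{1-b}},\qquad\eta_b=r_bN^{-3/2},$$
so that $r_1=1$, $r_b\ge1/N$ and $r_{b+1}^3=r_bN^{-2}$. Take $K+2$ blocks. In block $b$ the numbers $\gamma_i$ form a ramp
$$2^{-h_b}r_b^2,\ \ldots,\ \tfrac12r_b^2,\ r_b^2,$$
followed by a plateau of $2N$ entries equal to $\eta_b$. Here $h_1=0$. For $b\ge2$, the integer $h_b\ge0$ is determined by
$$\eta_{b-1}\le2^{-h_b}r_b^2<2\eta_{b-1}.$$
It exists because $\eta_{b-1}=r_b^3N^{1/2}\le r_b^2$ for $b\ge2$. Since also $\eta_b\le r_b^2$, the condition $\gamma_{i+1}\le2\gamma_i$ holds.

**Theorem 3** *For all integers $1\le K\le N$,*
$$E(N,K)\ge10^{-5}\,\frac{MR^3}{N^3\sqrt K}\qquad\text{and}\qquad E(N,K)\ge\frac{MR^3}{2\cdot10^6\,K^{9/2}}\;N^{-3+3^{-K}} .$$

**Proof.** In Problem 1 a full query raises the counter by at most $m$. The counter thus stays at most $N+Km\le2Km=e_{2K}$. We have $\rho_b=m^{1/4}$, $T=3Km$ and $\|z^*\|\le T^{3/2}m^{-1/4}$. Lemma 5 and $Km\le2N$ give
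$$\frac{E(N,K)}{MR^3}\ge\frac{Km^{3/2}}{81\,(3Km)^{9/2}}=\frac1{81\cdot3^{9/2}\sqrt K\,(Km)^3}\ge\frac{10^{-5}}{N^3\sqrt K}.$$

In Problem 2 every block has at least $2N+1$ entries. By induction, after $t$ full queries and $N'\le N$ cheap ones, the counter is at most $e_t+1+N'\le e_{t+1}$. So Lemma 5 applies with $\beta=K+1$.

Next,
$$r_b^4\le\|\gamma_{I_b}\|^2\le\tfrac43r_b^4+2r_b^2N^{-2}\le\tfrac{10}3r_b^4 .$$
Hence $\rho_b\ge r_b$ and $\rho_b^3\le3r_b^3$. A whole block $b$ contributes $\rho_b^3$ to the sum defining $z_i^*$, and the $r_b$ are nonincreasing. For $i$ in the plateau of block $b$ we obtain
$$z_i^*\le\frac1{\eta_b}\Big(\frac{2N\eta_b^2}{r_b}+3(K+1)r_{b+1}^3\Big)=(3K+5)N^{-1/2}\le9KN^{-1/2}.$$

For $i$ in the ramp of block $b$ we have $z_i^*\le9Kr_b^3/\gamma_i$. The first entry of each ramp is at least $r_b^3$, and the entries double. So each block contributes at most $(2+\frac43)\,81K^2$ to $\|z^*\|^2$, and $\|z^*\|^2\le810K^3$. Since $\rho_{K+2}^3\ge r_{K+2}^3=N^{-3+3^{-K}}$ and $81\cdot810^{3/2}<2\cdot10^6$, the second bound follows. $\square$

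Corollary 2 and Theorem 3 prove (3). In particular, the rate $N^{-7/2}$ requires full queries in a fixed positive fraction of the steps. The rate $N^{-3}$ requires far fewer.

**Corollary 3** *For $K=\lceil c_0\ell(N)\rceil$ and $N\to\infty$,*
$$E(N,K)=O\big(MR^3\ell(N)^3N^{-3}\big).$$
*Conversely, let $1\le K(N)\le N$, and suppose that $E(N,K(N))\le MR^3N^{-3}(\ln N)^c$ for a fixed $c$ and all large $N$. Then*
$$K(N)\ge(1-o(1))\log_3\ln N .$$

**Proof.** The first assertion follows from Corollary 2. For the second, it suffices to consider those $N$ for which $K(N)\le\log_3\ln N$. For them, the second bound of Theorem 3 shows that $3^{-K(N)}\ln N$ is at most a constant multiple of $\ln\ln N$. Take logarithms. $\square$

**Corollary 4** *Let a cheap query cost $1$ and a full query cost $m$, where $m$ does not depend on the dimension and $1\le m\le(MR^3/\varepsilon)^{1/3}$. The least cost at which a deterministic method guarantees error $\varepsilon$ in all dimensions lies between two absolute constant multiples of*
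$$m^{1/7}(MR^3/\varepsilon)^{2/7}\qquad\text{and}\qquad\ell(m)\,m^{1/7}(MR^3/\varepsilon)^{2/7}.$$

**Proof.** Put $\omega=MR^3/\varepsilon\ge m^3$. For the upper bound, take $Q=\lceil(3\omega/m^3)^{2/7}\rceil$ in Theorem 2.

For the lower bound, let $V$ be the worst-case cost. At least one query is needed, since quadratic functions of any curvature are admissible. So $V\ge1$. Apply the first bound of Theorem 3 with $N=\lfloor V\rfloor$ and $K=\max\{1,\lfloor V/m\rfloor\}$. If $V\ge m$, it gives $V^{7/2}\ge10^{-5}\sqrt m\,\omega$. If $V<m$, it gives $V^3\ge10^{-5}\omega$, and $\omega^{1/3}\ge m^{1/7}\omega^{2/7}$. $\square$

All results are for exact arithmetic. The constants have not been optimized, and we make no claim about practical performance. The lower bounds concern deterministic methods in dimension larger than the number of queries; for the first bound of Theorem 3, $n\ge10N$ suffices. We do not know whether the factor $\ell(N/K)^{7/2}$ in (3) can be removed.

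## References

[1] A. Agafonov, A. Ashabokov, A. D'yakonov, M. Takáč, A. Gasnikov, D. Kamzolov, Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness, arXiv:2609.32977.

[2] Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Program. 178 (2019).

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).

[4] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford, Optimal and adaptive Monteiro–Svaiter acceleration, NeurIPS 2022.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, NeurIPS 2020.

[6] L. Chen, C. Liu, L. Luo, J. Zhang, Computationally faster Newton methods by lazy evaluations, arXiv:2501.17488.

[7] L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang, Optimal convex optimization with inexact second-order oracles, arXiv:2607.24520.

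[8] N. Doikov, Primal acceleration of Newton's method, arXiv:2608.21359.

[9] N. Doikov, E. M. Chayti, M. Jaggi, Second-order optimization with lazy Hessians, ICML 2023.

[10] O. H. Hald, On a Newton–Moser type method, Numer. Math. 23 (1975).

[11] R. Jiang, A. Mokhtari, Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization, NeurIPS 2023.

[12] B. Kirchheim, J. Kristensen, Differentiability of convex envelopes, C. R. Acad. Sci. Paris Sér. I 333 (2001).

[13] D. Kovalev, A. Gasnikov, The first optimal acceleration of high-order methods in smooth convex optimization, NeurIPS 2022.

[14] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie, Convex and non-convex optimization under generalized smoothness, NeurIPS 2023.

[15] Z. Lužanin, S. Rapajić, Convergence acceleration of a general Newton method for systems of nonlinear equations, Sci. Math. Jpn. (2001).

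[16] R. D. C. Monteiro, B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013).

[17] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983).

[19] Yu. Nesterov, Accelerating the cubic regularization of Newton's method on convex problems, Math. Program. 112 (2008).

[20] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg, Batched bandit problems, Ann. Statist. 44 (2016).

[21] G. Schulz, Iterative Berechnung der reziproken Matrix, Z. Angew. Math. Mech. 13 (1933).

[22] V. E. Shamanskii, A modification of Newton's method, Ukrainian Math. J. 19 (1967).

[23] S. Ulm, On iterative methods with successive approximation of the inverse operator (in Russian), Izv. Akad. Nauk Est. SSR 16 (1967).
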